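# A Parity Law for Black-Box Transfer across Distinct Feature Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon and Ham (2026) transfer a black-box predictor to new features by means of unlabeled pairs of old and new features. We determine how much such pairs can achieve when the feature sets are conditionally independent readings of one latent state. The samples of pairs form a graph on the instruments, and the answer depends on the parity of walks in this graph. If no walk of even length joins a black box to the target, the minimax rate is that of the labels alone, even with Bayes-optimal black boxes and unlimited pairs. This covers every design that only pairs sources directly with the target. If an even walk exists, the target regression can be learned without labels. One extra sample that pairs two old instruments is enough, and $N$ pairs per link can then be polynomially more useful than $N$ target labels. For instruments with a common order of smoothing, we find the minimax risk up to a logarithmic factor for every graph, all sample sizes and all black-box accuracies.

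## 1 Introduction

A prediction function often outlives the instrument for which it was trained. When the instrument is replaced, labels for the new features $X$ are scarce, and the old predictor $\widehat f$ accepts only the old features $Z$. Running the two instruments side by side is usually cheap, and produces many unlabeled pairs $(X,Z)$.

Kwon and Ham (2026) use these pairs to split the target regression $g(X)=\mathbb E[Y\mid X]$ into $h(X)=\mathbb E[\widehat f(Z)\mid X]$ and a remainder $\delta=g-h$. They learn $h$ from the pairs and $\delta$ from the labels, and prove a gain when $\delta$ is small or smooth. Their minimax lower bound concerns estimators that ignore the pairs.

We study the situation that motivates their work, in which several noisy instruments measure the same state. There a perfect black box need not make $\delta$ small or smooth. Could a different procedure extract more from the pairs? If not, could different pairs do better? Figure 1 states the problem in a form that covers both questions.

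> **Goal:** Estimate $g(X_0)=\mathbb E[Y\mid X_0]$ for a target instrument $0$ in a finite set $V$.
>
> **Given:**
> - A black box $\widehat f_v$ with excess risk at most $\tau_v^2$, for each source $v\in\mathcal S\subset V\setminus\{0\}$.
> - $n_{vw}$ unlabeled pairs $(X_v,X_w)$, for each link $\{v,w\}$ of a graph on $V$.
> - $n_T$ labeled pairs $(X_0,Y)$.

*Figure 1: Transfer through a graph of paired instruments. The designs of Kwon and Ham are stars centered at the target.*

Our starting point is that two links compose exactly. Write $g_v=\mathbb E[Y\mid X_v=\cdot\,]$, and let $A_{vw}$ be the operator $b\mapsto\mathbb E[b(X_w)\mid X_v=\cdot\,]$. Under conditional independence,

$$
g_{v'}=A_{v'w}A_{vw}^{-1}\,g_v. \tag{1}
$$

A Bayes predictor can therefore be moved along any walk of even length. We show that nothing else moves it, and we find the cost of moving it.

1. **Odd walks do not improve the rate.** Without an even walk, the minimax rate is the label-only rate (Theorem 2). The obstruction is present at every regular population and persists when the sources' training data are disclosed (Theorem 3).
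2. **The best even walk determines the rate.** A walk enters only through its smallest sample and the accuracy of the black box at its start. Theorems 1 and 2 give upper and lower bounds that match up to a logarithmic factor.
3. **Pairs can be worth more than labels.** If the instruments are regular enough, $N$ pairs per link give a polynomially smaller risk than $N$ target labels. There is also a range in which pairs and labels together beat both separately (Section 4.3).

### 1.1 Related literature

For a black box on the target's own features, minimax rates are given by Li and Zhang (2026) and Zhou (2026). Xiang et al. (2026) study source and target regressions related by a known operator, and find that two samples can beat either alone. In our problem the operator is unknown, and the graph decides whether it can be learned. Mehta and Harchaoui (2025) analyze a predictor of the form $h$ in zero-shot prediction, and bound its bias by a residual dependence between $X$ and $Y$ given $Z$. Our lower bounds apply to all procedures.

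Identity (1) is not new. It underlies the symmetrization of multi-view moments (Anandkumar et al., 2014) and the bridge functions of proximal inference (Miao et al., 2018); see also Hu and Schennach (2008). Bridge functions have been used to combine data sets (Ghassami et al., 2022; Imbens et al., 2022) and for domain adaptation (Tsai et al., 2024).

Parity also has a parametric ancestor. Triple collocation calibrates satellite instruments from three pairwise covariances (Stoffelen, 1998). Odd cycles govern identification in Gaussian single-factor models (Stanghellini, 1997; Vicard, 2000), and the loadings of two views are determined only up to an invertible matrix (Bach and Jordan, 2005). Our lower bound turns this last ambiguity into a large family of nonparametric alternatives. Li et al. (2026) study a different question for pairwise observed modalities, the identification of latent blocks.

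The estimator borrows from instrumental regression (Chen and Reiss, 2011), inverse problems with a noisy operator (Efromovich and Koltchinskii, 2001; Hoffmann and Reiss, 2008) and matrix banding (Bickel and Levina, 2008). To our knowledge, the nonparametric parity law and the minimax rate on a graph are new.

### 1.2 Organization

Section 2 introduces the model and Section 3 the estimator. Section 4 states the bounds and applies them to specific designs. Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Transfer between readings of a common state

Let the latent state $U$ be uniform on the torus $\mathbb T^d$. Instrument $v$ returns a reading $X_v$ with law $\mu_v$ on its own space $\mathcal X_v$. Given $U$, the readings and the response are independent. Let $p_v(x,u)$ be the density of $(X_v,U)$ with respect to $\mu_v\otimes du$, and put

$$
m(u)=\mathbb E[Y\mid U=u],\qquad T_v\phi(x)=\mathbb E[\phi(U)\mid X_v=x]=\int p_v(x,u)\phi(u)\,du .
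$$

The function $m$ and the densities $p_v$ are unknown, and $U$ is never observed. A link may be a loop $\{v,v\}$, which stands for two conditionally independent readings by instruments of the same type.

### 2.1 One link and two links

Conditional independence gives

$$
g_v=T_vm,\qquad A_{vw}=T_vT_w^* .
$$

For a perfect black box on $v$, the decomposition of Kwon and Ham becomes

$$
h=T_0T_v^*T_vm,\qquad \delta=T_0(I-T_v^*T_v)m .
$$

Since $T_v^*T_v$ smooths, the fine structure of $g$ ends up in $\delta$, where it must be learned from labels.

With two links the unknown operators cancel. The solution of $A_{vw}b=g_v$ satisfies $T_w^*b=m$, and hence $A_{v'w}b=g_{v'}$. This is (1).

### 2.2 Quantifying transferability

A walk may repeat vertices and links. For a source $v$, define

$$
N_v=\max_{\substack{\text{walks from $v$ to $0$}\\ \text{of even length}}}\ \ \min_{\text{links $\{w,w'\}$ of the walk}} n_{ww'},
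$$

with $N_v=0$ if there is no such walk. The maximum is attained by a walk of length at most $2|V|$, since no vertex needs to be visited twice at the same parity. The graph will enter the rate only through these numbers.

## 3 Estimation

### 3.1 Function spaces

Fix an orthonormal basis $e_{v,1}=1,e_{v,2},\ldots$ of $L^2(\mu_v)$ with $\sup_x\sum_{j\le D}e_{v,j}^2(x)\le C_0D$ for all $D$. Let $\Pi_0$ project on the constants. For $l\ge1$, let $\Pi_l$ project on the basis functions with $2^{(l-1)d}<j\le2^{ld}$. Write $\|\cdot\|$ for the $L^2$ norm, and for $t\in\mathbb R$ let $H_v^t$ be the Hilbert space with norm

$$
\|\phi\|_t^2=\sum_{l\ge0}4^{lt}\|\Pi_l\phi\|^2 .
$$

On the latent torus we use the trigonometric basis in order of frequency, which gives the Sobolev space $H^t$. The procedure depends on constants $s,a,r,\Lambda$ specified in Section 4.1.

### 3.2 Two-step procedure along an even walk

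The entries of $A_{vw}$ in these bases are the moments $\mathbb E[e_{v,i}(X_v)e_{w,j}(X_w)]$. Let $\widetilde A_{vw}$ be the matrix of their sample versions, and keep the blocks that can exceed their noise level:

$$
\widehat A_{vw}=\sum_{l,k:\ \nu_{lk}\le B_{lk}}\Pi_l\widetilde A_{vw}\Pi_k,\qquad B_{lk}=2^{-a(l+k)-r|l-k|},\qquad \nu_{lk}^2=\frac{2^{d(l\vee k)}}{n_{vw}} . \tag{2}
$$

This sum is finite. We allow $n_{vw}=\infty$, meaning that the law of the pair is known, and then set $\widehat A_{vw}=A_{vw}$.

For $z\ge0$ and an integer $L\ge0$, define

$$
\|\phi\|_\star^2=4^{-zL}\|\Pi_{\le L}\phi\|_z^2+\|\Pi_{>L}\phi\|^2 .
$$

For $z=0$ this is the $L^2$ norm. For $z>0$ it discounts the low frequencies, which the labels can correct.

> **Algorithm 1: Transfer along an even walk**
>
> **Input:** A walk $v_0,v_1,\ldots,v_{2q}=0$ with $v_0\in\mathcal S$, and parameters $z,L$.
>
> **Step 1 (pairs).** Over $b_j\in H_{v_j}^{s-a}$ with $\|b_j\|_{s-a}\le\Lambda^2$, $j=1,3,\ldots,2q-1$, find a minimizer $\widehat b$ of
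> $$Q(b)=\|\widehat A_{v_0v_1}b_1-\widehat f_{v_0}\|_\star+\sum_{i=2,4,\ldots,2q-2}\|\widehat A_{v_iv_{i+1}}b_{i+1}-\widehat A_{v_iv_{i-1}}b_{i-1}\|_\star .$$
> Put $\widetilde g=\widehat A_{0v_{2q-1}}\widehat b_{2q-1}$.
>
> **Step 2 (labels).** Compute $\overline g_L=\sum_{j\le2^{Ld}}\big\{n_T^{-1}\sum_{i=1}^{n_T}Y_ie_{0,j}(X_{0,i})\big\}e_{0,j}$.
>
> **Output:** The label-free estimator $\widetilde g$, or the corrected estimator $\overline g_L+\Pi_{>L}\widetilde g$.

Step 1 minimizes a continuous convex function over a product of Hilbert balls, so a minimizer exists. We take the one of least norm.

## 4 Theory

### 4.1 Assumptions

**Assumption A.** The model of Section 2 holds with $|Y|\le1$ and known marginals $\mu_v$. The samples in Figure 1 are mutually independent and each is i.i.d. The black boxes are fixed functions with $\|\widehat f_v-g_v\|\le\tau_v$.

The marginals involve only unpaired readings, the cheapest kind of data. The black boxes need not be smooth.

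**Assumption B.** For constants $s,a>0$, $r\ge s\vee a$ and $\Lambda$, we have $\|m\|_s\le\Lambda$. For every $v$ and $|t|\le r$, the operator $T_v$ is a bijection from $H^t$ to $H_v^{t+a}$ with

$$
\Lambda^{-1}\|\phi\|_t\le\|T_v\phi\|_{t+a}\le\Lambda\|\phi\|_t . \tag{3}
$$

Thus $a$ is the order of smoothing of an instrument, and $g$ has smoothness $s+a$. The index $r$ measures the regularity of the instruments, since it limits how much they mix distant frequencies. By duality, $T_v^*:H_v^{t-a}\to H^t$ is a bijection with the same bounds, so (1) is well defined. We allow $s<a$, where $A_{vw}b=g_v$ may have no square-integrable solution.

The last assumption says that the class has an interior point. Only the lower bounds use it.

**Assumption C.** There exist densities $p_v$ that are bounded below by some $\kappa>0$ and satisfy (3) with $\Lambda/2$ in place of $\Lambda$.

For an example, let $X_v=\Gamma_v(U+\eta_v)$, where $\Gamma_v$ is a smooth volume-preserving diffeomorphism of $\mathbb T^d$ and the noise $\eta_v$ has Fourier coefficients $(1+|\mathbf j|^2)^{-a/2}$. The noise is a scale mixture of wrapped Gaussians, so its density is bounded below, and Assumption C holds for large $\Lambda$. On arbitrary feature spaces with uniformly bounded bases and $a>d$, one may take $p_v(x,u)=1+c\sum_{j\ge2}j^{-a/d}e_{v,j}(x)e_j(u)$, where $(e_j)$ is the latent basis and $c$ is small.

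The minimax risk is

$$
\mathfrak M=\inf_{\widehat g}\ \sup\ \mathbb E\|\widehat g-g\|^2 .
$$

The supremum is over populations and black boxes satisfying Assumptions A and B. The estimator may use every sample and query every black box without limit. Constants may depend on $d,s,a,r,\Lambda,C_0,\kappa$ and $|V|$, but not on the sample sizes or the $\tau_v$.

### 4.2 Prediction risk bounds

We first bound the risk along a fixed walk. For $0\le z<s+a$, let

$$
\rho(z)=\min\left\{\frac{2(r+a-z)}{2r+2a+d},\ \frac{2(s+a-z)}{4a+d}\right\}.
$$

**Lemma 1.** *Suppose Assumptions A and B hold and $0\le z<s+a$. If the walk has length at most $2|V|$ and each of its links has at least $N\ge1$ pairs, then*

$$
\mathbb E\|\widetilde g-g\|_\star^2\le C\big\{\tau_{v_0}^2+4^{-zL}N^{-\rho(z)}\log^3(2N)\big\}.
$$

Every second link requires an ill-posed inversion, yet the exponent does not depend on the length of the walk.

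To state the minimax rate, put

$$
\rho_T=\frac{2(s+a)}{2s+2a+d},\qquad \rho_1=\frac{2(r+a)}{2r+2a+d},\qquad \rho_2=\frac{2(s+a)}{4a+d},\qquad \rho=\rho_1\wedge\rho_2 .
$$

The inequality $\rho_1<\rho_2$ is equivalent to $d(r-s)<2(r+a)(s-a)$, so it forces $s>a$. In that case let $\lambda=(1-\rho_1)(r-s)/(s-a)$. Define

$$
\Phi(N,n)=\begin{cases}n^{-\rho_1}(n/N)^{\lambda},&\text{if }\rho_1<\rho_2\text{ and }n>N,\\ N^{-\rho},&\text{otherwise.}\end{cases}
$$

Terms with a negative power of $N$ are zero when $N=\infty$, and a minimum over an empty set is infinite.

**Theorem 1.** *Under Assumptions A and B, for every graph and every $n_T\ge1$,*

$$
\mathfrak M\le C\min\Big[n_T^{-\rho_T},\ \min_{v\in\mathcal S:\,N_v\ge1}\big\{\tau_v^2+\Phi(N_v,n_T)\log^3(2N_v)\big\}\Big].
$$

The main result is that no use of the remaining walks, odd or even, improves on this.

**Theorem 2.** *Under Assumptions A–C, for every graph and every $n_T\ge1$,*

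$$
\mathfrak M\ge c\,\Psi,\qquad \Psi=\min\Big[n_T^{-\rho_T},\ \min_{v\in\mathcal S:\,N_v\ge1}\big\{\tau_v^2+\Phi(N_v,n_T)\big\}\Big].
$$

### 4.3 When transfer helps

#### 4.3.1 Direct pairs

In a star centered at the target, every walk from a source to the target is odd. Hence $N_v=0$ for every source.

**Corollary 1.** *Under Assumptions A–C, suppose that every link joins the target to another instrument. Then $\mathfrak M\asymp n_T^{-\rho_T}$ for any number of black boxes, even if $\tau_v=0$ and $n_{v0}=\infty$ for all of them.*

In this model, therefore, no procedure based on the data of Kwon and Ham improves on the label-only rate. The next result shows that the obstruction is not confined to a few unfavorable populations.

**Theorem 3.** *Suppose that no even walk joins a source to the target. Let $P$ be any population satisfying Assumptions A and B with $Y\in\{-1,1\}$, non-constant $m$, and densities as in Assumption C. Let $\mathcal Q(P)$ consist of the populations satisfying Assumptions A and B that agree with $P$ on the law of $(X_v,X_w)$ for every link and on the law of $(X_v,Y)$ for every source. Then there is $c_P>0$ such that, for all $n_T\ge1$,*

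$$
\inf_{\widehat g}\ \sup_{P'\in\mathcal Q(P)}\mathbb E_{P'}\|\widehat g-g_{P'}\|^2\ge c_P\,n_T^{-\rho_1}.
$$

*When $r=s$, this is the label-only rate $n_T^{-\rho_T}$.*

Together with (1), this gives an exact criterion. At every such $P$, the pair laws and perfect black boxes identify $g$ if and only if an even walk joins a source to the target.

#### 4.3.2 One additional link

Suppose there is one black box, on $Z$, with accuracy $\tau$. Either of the following creates an even walk to the target $X$:

- $N$ pairs $(Z,W)$ and $N$ pairs $(W,X)$, where the third instrument $W$ needs no labels and no black box;
- $N$ replicate pairs $(Z,Z')$ and $N$ pairs $(Z,X)$.

For $N\ge n_T$, Theorems 1 and 2 give in both cases, up to a logarithmic factor,

$$
\mathfrak M\asymp\min\{n_T^{-\rho_T},\ \tau^2+N^{-\rho}\}.
$$

The second entry is attained without labels. Adding unlimited direct pairs to either design leaves the rate unchanged.

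Comparing $\rho$ with $\rho_T$ gives the value of a pair when the black box is accurate.

| Parameters | Exponents | $N$ pairs per link are worth |
|---|---|---|
| $s<a$ | $\rho<\rho_T$ | polynomially less than $N$ labels |
| $s=a$, or $r=s$ | $\rho=\rho_T$ | $N$ labels, up to logarithms |
| $a<s<r$ | $\rho>\rho_T$ | polynomially more than $N$ labels |

The last case is possible because the black box already contains the fine structure of the regression. The pairs only have to estimate operators, and these are nearly banded.

For example, take $d=4$, $a=1$, $s=3$, $r=7$ and $\tau=0$. Direct pairs give the rate $n_T^{-2/3}$. With an even walk, up to a logarithmic factor,

$$
\mathfrak M\asymp\begin{cases}N^{-4/5},&n_T\le N,\\ (Nn_T)^{-2/5},&N\le n_T\le N^{3/2},\\ n_T^{-2/3},&n_T\ge N^{3/2}.\end{cases}
$$

Inside the middle range, the rate is faster than what the pairs or the labels achieve separately. There the correction in Step 2, which plays the role of Kwon and Ham's residual fit, is needed for optimality.

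## 5 Discussion

For noisy readings of a common state, the choice of which instruments to pair can matter more than the number of pairs. The ocean-color study of Kwon and Ham pairs each of two older satellites with a new one. Pairing the two older satellites with each other would create even walks without any new label. Whether their errors are close enough to conditionally independent is an empirical question that we have not examined.

Our model differs from theirs. We assume conditional independence, known marginals and Sobolev smoothness, while they place compositional conditions directly on $h$ and $\delta$. Corollary 1 is consistent with their upper bound, because here $\delta$ can be as hard to estimate as $g$. It concerns rates, and does not exclude constant-factor gains from direct pairs.

Our estimator uses the smoothness indices and the accuracies $\tau_v$. Adaptation to them remains open, as does the exact rate for instruments with unequal orders of smoothing.

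# Supplementary Material

Section S1 fixes notation, Section S2 proves the upper bounds, and Section S3 proves the lower bounds. Two auxiliary lemmas are proved in Section S4.

## S1 Notation

We write $\|\cdot\|_{t\to t'}$ for the operator norm between spaces of indices $t$ and $t'$. The symbols $\lesssim$ and $\asymp$ hide constants of the kind described in Section 4.1. The Hamming distance is denoted by $\operatorname{Ham}$.

## S2 Proofs of the upper bounds

### S2.1 Auxiliary result

**Lemma S.1.** *Under Assumptions A and B, for $0\le z<s+a$ and $n=n_{vw}\ge1$, the estimator (2) satisfies*

$$
\mathbb E\|\widehat A_{vw}-A_{vw}\|_{s-a\to z}^2\lesssim n^{-\rho(z)}\log^3(2n).
$$

### S2.2 Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** The definition of the norm gives $\|\phi\|_\star\le\min\{\|\phi\|,2^{-zL}\|\phi\|_z\}$. By (3) with $t=-a$ and $t=z-a$, the operator $T_0T_v^{-1}$ has norm at most $\Lambda^2$ from $H_v^0$ to $H_0^0$ and from $H_v^z$ to $H_0^z$. Apply the first bound to $\Pi_{>L}\phi$ and the second to $\Pi_{\le L}\phi$ to get

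$$
\|T_0T_v^{-1}\phi\|_\star\le\sqrt2\,\Lambda^2\|\phi\|_\star . \tag{S.1}
$$

Let $\xi$ be the largest value of $\|\widehat A-A\|_{s-a\to z}$ among the $2q$ operators in the algorithm. Bounding the maximum by the sum, Lemma S.1 gives

$$
\mathbb E\xi^2\lesssim N^{-\rho(z)}\log^3(2N).
$$

This uses no independence, so the walk may repeat links.

Let $\overline Q$ be $Q$ with each $\widehat A$ replaced by $A$ and $\widehat f_{v_0}$ by $g_{v_0}$. On the feasible set,

$$
|Q-\overline Q|\le\eta:=\tau_{v_0}+2q\Lambda^22^{-zL}\xi .
$$

The point $b_j^\circ=(T_{v_j}^*)^{-1}m$ is feasible and has $\overline Q(b^\circ)=0$. Hence $\overline Q(\widehat b)\le2\eta$.

Put $\phi_j=T_{v_j}^*\widehat b_j$ for odd $j\ge1$, and $\phi_{-1}=m$. With sums over $i=0,2,\ldots,2q-2$,

$$
\overline Q(\widehat b)=\sum_i\|T_{v_i}(\phi_{i+1}-\phi_{i-1})\|_\star,\qquad
A_{0v_{2q-1}}\widehat b_{2q-1}-g=\sum_iT_0(\phi_{i+1}-\phi_{i-1}).
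$$

By (S.1), the second expression has norm at most $2\sqrt2\Lambda^2\eta$. Replacing $A_{0v_{2q-1}}$ by its estimate adds at most $\eta$. Squaring and taking expectations completes the proof. ∎

**Proof of Theorem 1.** Since $|Y|\le1$ and $\|g\|_{s+a}\le\Lambda^2$,

$$
\mathbb E\|\overline g_L-\Pi_{\le L}g\|^2\le2^{Ld}/n_T,\qquad\|\Pi_{>L}g\|\le\Lambda^22^{-L(s+a)} .
$$

With $2^L\asymp n_T^{1/(2s+2a+d)}$, the estimator $\overline g_L$ has risk $O(n_T^{-\rho_T})$.

Now fix a source $v$ with $N=N_v\ge1$ and a shortest walk attaining $N_v$. Lemma 1 with $z=0$ bounds the risk of $\widetilde g$ by a multiple of $\tau_v^2+N^{-\rho}\log^3(2N)$. It remains to treat the case $\rho_1<\rho_2$ and $n_T>N$. If $r=s$, then $\Phi(N,n_T)=n_T^{-\rho_T}$ and we are done. So assume $a<s<r$, and set

$$
\rho_*=\frac{r-s}{r-a}\in(0,1),\qquad z=s+a-\rho_*(2a+d/2).
$$

The number $\rho_1$ is the average of $\rho_2$ and $\rho_*$ with weights $4a+d$ and $2(r-a)$. Therefore $\rho_*<\rho_2$, which gives $0<z<s+a$. Both entries in the definition of $\rho(z)$ equal $\rho_*$. The first entry yields $2z+d=(1-\rho_*)(2r+2a+d)$, and so

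$$
\frac{\rho_*d}{2z+d}=\lambda,\qquad\frac d{2z+d}=1-\rho_1+\lambda .
$$

By Lemma 1, the corrected estimator has risk at most a multiple of

$$
2^{Ld}/n_T+\tau_v^2+4^{-zL}N^{-\rho_*}\log^3(2N).
$$

Choose $L$ with $2^{L(2z+d)}\asymp n_TN^{-\rho_*}$, which is possible because this quantity exceeds one. Then

$$
4^{-zL}N^{-\rho_*}\asymp2^{Ld}/n_T\asymp n_T^{-\rho_1}(n_T/N)^\lambda=\Phi(N,n_T).
$$

Taking the estimator with the smallest bound proves the theorem. ∎

## S3 Proofs of the lower bounds

We replace each $T_v$ by $T_vM_v$, where $M_v$ differs from the identity on a two-dimensional space. A link cannot detect this change if $M_vM_w^*=I$. The parities of walks tell us how to arrange this on all well-sampled links at once.

### S3.1 Auxiliary results

**Lemma S.2.** *For any $m,\psi\in L^2(\mathbb T^d)$ and any integer $K\ge1$, there are orthonormal functions $\omega_1,\ldots,\omega_{K^d}$ with disjoint supports, each orthogonal to $1$, $m$ and $\psi$, such that $\|\omega_i\|_\infty\lesssim K^{d/2}$ and*

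$$
\|\phi\|_t\asymp K^t\|\phi\|\qquad\text{for all }\phi\in\operatorname{span}(\omega_i),\ |t|\le r .
$$

*The constants depend only on $d$ and $r$.*

**Proposition S.1.** *Let $(p_v)$ be as in Assumption C. Let $|m|\le1$, $\|m\|_s\le\Lambda$ and $|T_0m|\le1-\kappa'$ with $\kappa'>0$. Let $\psi$ be a trigonometric basis function whose frequency vector has maximum norm $J\ge1$, and suppose $\gamma=\langle m,\psi\rangle\ne0$. For an integer $K\ge J$, put*

$$
\epsilon=|\gamma|(J/K)^rK^{-a},\qquad\overline N=K^{2r+2a+d}J^{-2(r-a)} .
$$

*Suppose that $n_T\epsilon^2\le K^d$, and that $\tau_v\ge\epsilon$ for every source with $N_v>\overline N$. Then $\mathfrak M\ge c\epsilon^2$, where $c$ may also depend on $\kappa'$.*

**Proof.** Let $\theta=c_0(J/K)^r$, where $c_0\in(0,1)$ is a small constant. The implicit constants in Steps 1–4 do not depend on $c_0$.

**Step 1: the matrices.** Call a link *strong* if $n_{vw}>\overline N$. Set $\alpha_v=1$ if a walk of even length on strong links joins $v$ to $0$, and $\alpha_v=0$ otherwise. The empty walk counts, so $\alpha_0=1$. Define $\beta_v$ in the same way with odd walks. Appending a strong link to a walk switches its parity. Hence every strong link $\{v,w\}$, including a loop, satisfies $(\alpha_w,\beta_w)=(\beta_v,\alpha_v)$.

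Define

$$
M_v=\begin{pmatrix}\sqrt{1-\alpha_v\beta_v\theta^2}&-\beta_v\theta\\ \alpha_v\theta&\sqrt{1-\alpha_v\beta_v\theta^2}\end{pmatrix}.
$$

This matrix is the identity, a shear or a rotation. Its determinant is one, and its inverse transpose is obtained by exchanging $\alpha_v$ and $\beta_v$. Therefore

$$
M_vM_w^\top=I\qquad\text{on every strong link.} \tag{S.2}
$$

All entries of $M_v-I$ have absolute value at most $\theta$.

**Step 2: the populations.** Take the functions of Lemma S.2, and for $\sigma\in\{-1,1\}^{K^d}$ let $\omega^\sigma=K^{-d/2}\sum_i\sigma_i\omega_i$. The pair $(\varphi_1,\varphi_2)=(\psi,\omega^\sigma)$ is orthonormal, and both functions are centered and uniformly bounded. Let $M_v^\sigma$ act by the matrix $M_v$ on their span and as the identity on its orthogonal complement. The operator $T_vM_v^\sigma$ has kernel

$$
p_v^\sigma(x,u)=p_v(x,u)+\sum_{i,j=1}^2(M_v-I)_{ij}\,T_v\varphi_i(x)\,\varphi_j(u).
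$$

A conditional expectation preserves means and does not increase the supremum norm. Thus the added term integrates to zero in each variable and is uniformly $O(c_0)$. For small $c_0$, $p_v^\sigma$ is a density with marginals $\mu_v$ and $du$, and $p_v^\sigma\ge\kappa/2$.

For $|t|\le r$ we have $\|\psi\|_t\asymp J^t$ and $\|\omega^\sigma\|_t\asymp K^t$. Hence

$$
\|M_v^\sigma-I\|_{t\to t}\le\theta\sum_{i,j}\|\varphi_i\|_t\|\varphi_j\|_{-t}\lesssim\theta(K/J)^{|t|}\le c_0 .
$$

For small $c_0$ the left side is at most $1/2$, so $T_vM_v^\sigma$ is a bijection satisfying (3).

Let $P^\sigma$ be the population with densities $p_v^\sigma$ and a response $Y\in\{-1,1\}$ with $\mathbb E[Y\mid U]=m(U)$. It satisfies Assumption B.

**Step 3: the black boxes.** Since $\omega^\sigma\perp m$, the regression on instrument $v$ under $P^\sigma$ is

$$
g_v^\sigma=T_vm+\alpha_v\gamma\Big\{\theta\,T_v\omega^\sigma+\big(\sqrt{1-\beta_v\theta^2}-1\big)T_v\psi\Big\}. \tag{S.3}
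$$

Use the same black boxes $\widehat f_v=T_vm$ for all $\sigma$. If $\alpha_v=0$, the black box is exact. If $\alpha_v=1$, then $N_v>\overline N$, so $\tau_v\ge\epsilon$. As $r\ge a$, we have $\theta\le(J/K)^a$, and

$$
\|g_v^\sigma-\widehat f_v\|\lesssim|\gamma|(\theta K^{-a}+\theta^2J^{-a})\le2c_0\epsilon .
$$

Thus Assumption A holds for small $c_0$.

**Step 4: divergences.** Let $\sigma$ and $\sigma'$ differ in one coordinate. By (3) and Lemma S.2,

$$
\|T_v(\omega^\sigma-\omega^{\sigma'})\|\lesssim K^{-a-d/2},\qquad\|T_v\psi\|+\|T_v\omega^\sigma\|\lesssim J^{-a}. \tag{S.4}
$$

Under $P^\sigma$, the density of a linked pair with respect to $\mu_v\otimes\mu_w$ is

$$
\int p_v^\sigma(x,u)p_w^\sigma(x',u)\,du=\int p_v(x,u)p_w(x',u)\,du+\sum_{i,j}(M_vM_w^\top-I)_{ij}\,T_v\varphi_i(x)\,T_w\varphi_j(x').
$$

It is at least $\kappa/2$. On a strong link the last sum vanishes by (S.2). In particular, links with $n_{vw}=\infty$ carry no information about $\sigma$.

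On any other link, the coefficients in the sum are $O(\theta)$ and do not depend on $\sigma$. By (S.4), passing from $\sigma$ to $\sigma'$ changes the density by $O(\theta J^{-a}K^{-a-d/2})$ in $L^2$. The $\chi^2$ divergence for one pair is therefore at most a multiple of

$$
\theta^2J^{-2a}K^{-2a-d}=c_0^2/\overline N,
$$

and the link has at most $\overline N$ pairs.

By (S.3), $|g_0^\sigma|\le1-\kappa'/2$ for small $c_0$. The $\chi^2$ divergence for one labeled observation is

$$
\int\frac{(g_0^\sigma-g_0^{\sigma'})^2}{1-(g_0^{\sigma'})^2}\,d\mu_0\lesssim\gamma^2\theta^2K^{-2a-d}=c_0^2\epsilon^2K^{-d}\le c_0^2/n_T .
$$

The Kullback–Leibler divergence is bounded by the $\chi^2$ divergence and adds over independent observations. For the full data it is thus $O(c_0^2)$. Fix $c_0$ so that it is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

**Step 5: reduction to the hypercube.** By (S.3), (3) and Lemma S.2, for all $\sigma,\sigma'$,

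$$
\|g_0^\sigma-g_0^{\sigma'}\|^2\ge\Lambda^{-2}\gamma^2\theta^2\|\omega^\sigma-\omega^{\sigma'}\|_{-a}^2\gtrsim\epsilon^2K^{-d}\operatorname{Ham}(\sigma,\sigma').
$$

Given an estimator $\widehat g$, let $\widehat\sigma$ minimize $\|\widehat g-g_0^\sigma\|$. Then $\|g_0^{\widehat\sigma}-g_0^\sigma\|\le2\|\widehat g-g_0^\sigma\|$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that if neighboring vertices of a $D$-dimensional hypercube have laws within total variation distance $1/2$, then $\max_\sigma\mathbb E_\sigma\operatorname{Ham}(\widehat\sigma,\sigma)\ge D/4$. With $D=K^d$ this gives

$$
\max_\sigma\mathbb E_\sigma\|\widehat g-g_0^\sigma\|^2\gtrsim\epsilon^2 . \tag{S.5}
$$

This proves the proposition. ∎

### S3.2 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Assume $\Psi>0$. Let $N$ be the maximum of $1$ and the values $N_v$ of the sources with $\tau_v^2<\Psi/2$. If $N>1$, the definition of $\Psi$ gives $\Phi(N,n_T)\ge\Psi/2$. In particular, $N$ is finite.

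We apply Proposition S.1 with $\psi(u)=\sqrt2\cos(2\pi Ju_1)$ and $m=c_1J^{-s}\psi$. Here $c_1\in(0,1]$ is a constant small enough that $|m|\le1/2$ and $\|m\|_s\le\Lambda$. Then $\epsilon=c_1J^{r-s}K^{-r-a}$.

It suffices to find integers $1\le J\le K$ such that

$$
N\le K^{2r+2a+d}J^{-2(r-a)},\qquad n_T\le K^{2r+2a+d}J^{-2(r-s)},\qquad\epsilon^2\gtrsim\Psi . \tag{S.6}
$$

Indeed, we may then increase $K$, if necessary, to the first value at which $\epsilon^2\le\Psi/2$. Each increment divides $\epsilon$ by at most $2^{r+a}$, so (S.6) is preserved. Its second inequality gives $n_T\epsilon^2\le K^d$. By its first, a source with $N_v>\overline N$ has $N_v>N$, and hence $\tau_v^2\ge\Psi/2\ge\epsilon^2$. The proposition then yields $\mathfrak M\gtrsim\Psi$.

*Case 1: $n_T^{-\rho_T}\le N^{-\rho_2}$ or $\rho_2\le\rho_1$.* Take

$$
J=K=\big\lceil\max\{n_T^{1/(2s+2a+d)},\,N^{1/(4a+d)}\}\big\rceil .
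$$

The first two inequalities in (S.6) hold, and $\epsilon^2\asymp\min\{n_T^{-\rho_T},N^{-\rho_2}\}$. If the first entry attains this minimum, it is at least $\Psi$. Otherwise $N>1$ and $\rho_2\le\rho_1$, so the minimum equals $\Phi(N,n_T)\ge\Psi/2$.

*Case 2: $N^{-\rho_2}<n_T^{-\rho_T}$ and $\rho_1<\rho_2$.* Here $N>1$ and $s>a$, and $n'=n_T\vee N$ satisfies $n'\le N^{(2s+2a+d)/(4a+d)}$. Define real numbers $J_0,K_0$ by

$$
J_0^{2(s-a)}=n'/N,\qquad K_0^{2r+2a+d}=NJ_0^{2(r-a)}=n'J_0^{2(r-s)} .
$$

The bound on $n'$ gives $J_0^{4a+d}\le N$, and hence $1\le J_0\le K_0$. Take $J=\lfloor J_0\rfloor$ and $K=\lceil K_0\rceil$. The first two inequalities in (S.6) hold, and

$$
\epsilon^2\asymp J_0^{2(r-s)}\big\{n'J_0^{2(r-s)}\big\}^{-\rho_1}=(n')^{-\rho_1}(n'/N)^\lambda=\Phi(N,n_T)\ge\Psi/2 .
$$

This establishes (S.6) in both cases. ∎

**Proof of Theorem 3.** Since $m$ is not constant, some non-constant trigonometric basis function $\psi$ has $\gamma=\langle m,\psi\rangle\ne0$. Also $|\int m|<1$, so

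$$
1\pm T_0m=T_0(1\pm m)\ge\kappa\Big(1-\Big|\int m\Big|\Big)=:\kappa'>0 .
$$

Run the construction of Proposition S.1 from $P$, with $n_{vw}=\infty$ on all links and $K=J\lceil n_T^{1/(2r+2a+d)}\rceil$. Since $|\gamma|\le1$, we have $n_T\epsilon^2\le K^d$. The condition on the black boxes is vacuous because every $N_v$ is zero.

All links are strong, so their laws under $P^\sigma$ equal those under $P$. Every source has $\alpha_v=0$, so (S.3) gives $g_v^\sigma=g_v$. As $Y$ is binary and $\mu_v$ is fixed, the law of $(X_v,Y)$ is also unchanged. Thus every $P^\sigma$ lies in $\mathcal Q(P)$. Finally, $\epsilon^2\asymp n_T^{-\rho_1}$ with constants depending on $P$, and (S.5) gives the claim. ∎

## S4 Proofs of auxiliary results

**Proof of Lemma S.1.** Drop the subscripts $v,w$. By (3) and duality, $\|A\|_{t-a\to t+a}\le\Lambda^2$ for $t=\pm r$. Hence $\|\Pi_lA\Pi_k\|\le\Lambda^2B_{lk}$, which bounds the error on every discarded block.

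For a retained block, let $D=2^{d(l\vee k)}$. Then $D/n\le B_{lk}^2\le D^{-2a/d}$, so $D\le n$ and $D\log(2D)\lesssim n$.

We use the following bound of Tropp (2016). Independent centered random matrices $G_i$ with both dimensions at most $D$ satisfy

$$
\mathbb E\Big\|\sum_iG_i\Big\|^2\lesssim\log(2D)\max\Big\{\Big\|\sum_i\mathbb EG_iG_i^\top\Big\|,\Big\|\sum_i\mathbb EG_i^\top G_i\Big\|\Big\}+\log^2(2D)\,\mathbb E\max_i\|G_i\|^2 .
$$

Take $G_i=(x_iy_i^\top-\mathbb Ex_iy_i^\top)/n$, where $x_i$ and $y_i$ are the vectors of basis functions in blocks $l$ and $k$ evaluated at the $i$th pair. Both vectors have identity second moment and squared length at most $C_0D$. The maximum in braces is therefore at most $C_0D/n$, and $\|G_i\|\le2C_0D/n$. Combining the two kinds of blocks gives, for all $l,k$,

$$
\mathbb E\|\Pi_l(\widehat A-A)\Pi_k\|^2\lesssim\min\{B_{lk},\nu_{lk}\}^2\log(2n).
$$

The squared norm of a block operator is at most the sum of the squared norms of its blocks. It remains to bound $\sum_{l,k}\varepsilon_{lk}^2$, where $\varepsilon_{lk}=2^{lz-k(s-a)}\min\{B_{lk},\nu_{lk}\}$.

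For $\vartheta\in[0,1]$, the inequality $\min\{B,\nu\}\le B^{1-\vartheta}\nu^\vartheta$ gives $\varepsilon_{lk}\le n^{-\vartheta/2}2^{F(l,k)}$, where

$$
F(l,k)=lz-k(s-a)-(1-\vartheta)\{a(l+k)+r|l-k|\}+\vartheta d(l\vee k)/2 .
$$

This function is linear on each of the cones $l\ge k\ge0$ and $k\ge l\ge0$. On their generators,

$$
\begin{aligned}
F(1,0)&=z-(r+a)+\vartheta(r+a+d/2),\\
F(1,1)&=z-(s+a)+\vartheta(2a+d/2),\\
F(0,1)&=F(1,1)-z-(1-\vartheta)(r-a).
\end{aligned}
$$

All three values are nonpositive for $\vartheta=\rho(z)$ and strictly negative for $\vartheta=0$. Thus $\varepsilon_{lk}^2\le\min\{n^{-\rho(z)},2^{-c(l\vee k)}\}$ for some $c>0$. The sum over $l,k$ is $O(n^{-\rho(z)}\log^2(2n))$. ∎

**Proof of Lemma S.2.** Let $R=\lceil r/2\rceil$ and let $\Delta$ be the Laplacian. Fix $\zeta_1,\zeta_2,\zeta_3\in C_c^\infty((0,1)^d)$ with disjoint supports and $\|\Delta^R\zeta_j\|=1$. Divide the torus into $K^d$ cubes of side $1/K$ with corners $u^{(i)}$, and set

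$$
\omega_i(u)=K^{d/2}\sum_{j=1}^3c_{ij}\,(\Delta^R\zeta_j)\big(K(u-u^{(i)})\big).
$$

Choose the unit vector $(c_{i1},c_{i2},c_{i3})$ to solve the two homogeneous linear equations $\langle\omega_i,m\rangle=\langle\omega_i,\psi\rangle=0$. The $\omega_i$ are orthonormal, have disjoint supports and satisfy the stated supremum bound. They integrate to zero because they are Laplacians.

Let $\phi$ be in their span. Scaling and disjointness give $\|\Delta^R\phi\|\lesssim K^{2R}\|\phi\|$. They also give $\phi=K^{-2R}\Delta^R\chi$ for a function $\chi$ with $\|\chi\|\lesssim\|\phi\|$. Hence $\|\phi\|_t\lesssim K^t\|\phi\|$ for $t=\pm2R$, and Hölder's inequality extends this to $|t|\le2R$. The reverse inequality follows from $\|\phi\|^2\le\|\phi\|_t\|\phi\|_{-t}$. ∎
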